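# The Cost of Prediction in Rejection Sampling for Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental rejection sampling (IRS) trains a Boltzmann machine by filtering samples from a factorized distribution, at a cost proportional to a rejection threshold $\kappa$. We determine how small $\kappa$ can be for a machine that has learned to predict its $n$ visible units from one another. Suppose that the visible units have average degree at most $d$ among themselves, that the sampler clips probability mass at most $\epsilon$, and that the machine's prediction gain exceeds $\gamma+2\epsilon$ by a constant. Then $\kappa\ge(c\sqrt d)^{\lceil\gamma^2n/d\rceil}$, whatever the weights, the hidden units and the factorized distribution. Explicit machines with gain $\gamma-O(1/d)$ attain this bound up to the constant $c$. We prove a companion bound in terms of the size of the weights, which makes $\kappa$ exponential for predictive machines trained with fixed weight decay. For parity data, the degree bound extends to mixtures of structured distributions that separate the visible from the hidden units. As a by-product we obtain the sharp constant in Hastings' bound on the number of local maxima of a sparse quadratic function.

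## 1 Introduction

In 2015, Wiebe, Kapoor, Granade and Svore turned a quantum training algorithm for Boltzmann machines [2] into a classical one, called instrumental rejection sampling [1]. IRS proposes configurations from a variational product distribution and accepts about one in $\kappa$ of them. On a machine with $\mathcal E$ edges, a sample costs $O(\kappa\mathcal E)$ operations classically and $O(\sqrt\kappa\,\mathcal E)$ on a quantum computer. The method works on any graph. Its authors suggest three ways to keep $\kappa$ small: regularize the weights, minimize a suitable divergence, and mix several instrumental distributions.

How far can these remedies go? For a given target and instrumental distribution, the cost of importance sampling and approximate rejection sampling is well understood in terms of divergences [3, 4]. Sampling restricted Boltzmann machines is hard in the worst case [5], while rejection from a well chosen distribution can handle negative semidefinite couplings of small trace [6]. None of this settles the question, because training may choose the machine. Some architecture might fit the data and still be cheap to sample.

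We therefore bound the cost of the *cheapest* machine that has learned something. We measure learning by the *gain* $\Gamma$, which is twice the average improvement in accuracy from guessing a visible unit with the help of the other visible units. The cost turns out to be controlled by the *lateral* couplings $J_{ij}$, which join pairs of visible units. No number of hidden units can make up for them. Table 1 summarizes the results.

| Restriction on the machine | Lower bound | Matched by an example |
|---|---|---|
| None | $\kappa\mathcal E=\Omega(n^{5/2})$ and $\sqrt\kappa\,\mathcal E=\Omega(n^{9/4})$ | up to a constant factor |
| At most $nd/2$ lateral edges | $\kappa\ge(c\sqrt d)^{\lceil\gamma^2n/d\rceil}$ | up to $c$, with gain at least $\gamma-5/d$ |
| $\sum_{i,j}J_{ij}^2\le n\nu$ | $\log\frac{\kappa}{1-\epsilon}=\Omega\big(\frac n\nu\log(1+\nu)\big)$ | up to a constant factor in $\log\kappa$, at the sizes in Theorem 3 |

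*Table 1: The cost of IRS with a factorized instrumental distribution and clipped mass $\epsilon$, for machines whose gain exceeds $\gamma+2\epsilon$ by a constant. Here $\gamma>0$ is fixed.*

For such machines and samplers, polynomial cost requires $\Omega(n^2)$ lateral edges and a lateral weight matrix of squared norm $\Omega(n^2)$. Deep Boltzmann machines have no lateral edges, and fixed weight decay excludes weights of this size.

The underlying inequality also sharpens a result in combinatorics. Spink [7] proved that a quadratic function on the $n$-cube has at most $\binom n{\lfloor n/2\rfloor}$ strict local maxima. For average degree $d$, Hastings [8] proved an upper bound of $2^n(c'd)^{-cn/d}$ with a constant $c<1/2$, and noted that disjoint cliques give the constant $1/2$. We show that $1/2$ is correct. We also find the order of magnitude at every fixed edge density.

## 2 Guessing Under an Instrumental Distribution

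A machine that predicts well puts substantial mass on configurations where many units agree with their local fields. Rejection sampling must wait for the instrumental distribution to produce such a configuration. We bound the probability of this here and apply the bound to training in Section 3. Logarithms are natural, and $\operatorname{sgn}0=1$.

A function $g:\{\pm1\}^n\to\{\pm1\}$ is *unate* if there are signs $\omega_j$ such that $g$ is nondecreasing in every $\omega_jx_j$. The sign of an affine function is an example. A *guessing rule* on a simple graph assigns to each vertex $i$ a unate function $g_i$ that depends only on the coordinates in its neighborhood $N(i)$. Throughout this section, $x\in\{\pm1\}^n$ has independent coordinates with arbitrary means $m_i$.

**Theorem 1.** *For all $\gamma,\eta\in(0,1]$ there is a constant $C$ with the following property. If $1\le d\le n$, then every guessing rule on a graph with $n$ vertices and at most $nd/2$ edges satisfies*
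$$\Pr\Big(\sum_i(x_i-m_i)g_i(x)\ge(\gamma+\eta)n\Big)\le\Big(\frac C{\sqrt d}\Big)^{\lceil\gamma^2n/d\rceil}.$$

Unateness is needed. On disjoint cliques of size $d+1$ with unbiased bits, let each vertex guess that its clique has even parity. Then all guesses are right with probability $2^{-n/(d+1)}$.

We prove Theorem 1 in the appendix and give its main ingredient here. A *$t$-sample* is a random set $T$, independent of $x$, that contains each vertex independently with probability $t$. Call $i$ *undecided* if $g_i$ is not constant on the subcube that agrees with $x$ outside $T$. Let $S(x,T)$ be the set of undecided vertices.

This is Hastings' division into fixed and free variables [8]. We combine it with a random ordering, as in [9], and with the standard bound on the total influence of a unate function [10]. The new steps are the following count, which produces the sharp exponent, and the comparison of several sampling rates in the appendix.

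**Lemma 1.** *Let $\delta\in(0,1]$ and $b>0$. Consider a guessing rule on at most $n$ vertices with maximum degree at most $\Delta$, and suppose that $1-m_i^2\ge\delta$ for all $i$. If $a\ge\max\{\delta n,(1+\delta)b\Delta\}$ and $T$ is a $t$-sample, then*
$$\Pr\big(|S(x,T)|\ge a\big)\le\big(C_\delta\,t\sqrt\Delta\big)^{\lceil b\rceil},$$
*where $C_\delta$ depends only on $\delta$.*

*Proof.* Give the vertices independent uniform clocks $\tau_j\in[0,1]$, and set $T=\{j:\tau_j\le t\}$. Write $S=S(x,T)$ and $k=\lceil b\rceil$.

We first assign a neighbor $\pi(i)$ to every $i\in S$. Let $\omega_j$ be the signs belonging to $g_i$. For $\sigma=\pm1$, obtain $z^\sigma(u)$ from $x$ by overwriting $x_j$ with $\sigma\omega_j$ whenever $\tau_j\le u$. Then $\sigma g_i(z^\sigma(u))$ is nondecreasing in $u$, and at $u=t$ it equals the maximum of $\sigma g_i$ on the subcube. If $i\in S$ and $\sigma=-g_i(x)$, it therefore jumps exactly once. Almost surely the jump occurs at the clock $\tau_j\le t$ of a unique $j\in N(i)$, and we set $\pi(i)=j$. This coordinate is *pivotal* at $z^\sigma(\tau_j)$, meaning that flipping it changes $g_i$.

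We claim that for every $V\subseteq N(i)$,
$$\Pr\big(i\in S,\ \pi(i)\in V\ \big|\ (x_j,\tau_j)_{j\notin V}\big)\le p:=4t\sqrt{\Delta/\delta}.\tag{1}$$
Fix the conditioning, a sign $\sigma$ and a time $u<1$. The coordinates $z_j$ of $z^\sigma(u)$ outside $V$ are constant. Those in $V$ are independent, with variance at least $(1-u)(1-m_j^2)\ge(1-u)\delta$.

Let $I_j^\sigma(u)$ be the probability that $j$ is pivotal at $z^\sigma(u)$. Unateness gives $|\operatorname{Cov}(g_i(z),z_j)|=\operatorname{Var}(z_j)I_j^\sigma(u)$. Bessel's inequality then gives $\sum_{j\in V}\operatorname{Var}(z_j)I_j^\sigma(u)^2\le1$. By Cauchy–Schwarz,
$$\sum_{j\in V}I_j^\sigma(u)\le\sqrt{\frac{\Delta}{(1-u)\delta}}.$$
Whether $j$ is pivotal at $z^\sigma(u)$ does not depend on $\tau_j$. The left side of (1) is thus at most $\sum_\sigma\int_0^t\sum_{j\in V}I_j^\sigma(u)\,du$. Since $\int_0^t(1-u)^{-1/2}du\le2t$, the claim follows.

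Put $\beta=(1+\delta)b$. If $\beta<1$, then $k=1$, and (1) with Markov's inequality gives $\Pr(|S|\ge a)\le np/a\le p/\delta$. Assume from now on that $\beta\ge1$, and set
$$M=\lceil\beta\log(4/\delta)\rceil\le4b\log(4/\delta).$$
In a sequence of vertices $(i_1,\dots,i_M)$, call step $s$ *fresh* if $i_s\in S$ and $\pi(i_s)\notin N(i_1)\cup\dots\cup N(i_{s-1})$. We count sequences with at least $k$ fresh steps in two ways.

First fix a sequence. Freshness of the steps before $s$ is determined by the pairs $(x_j,\tau_j)$ in their neighborhoods. By (1), step $s$ is fresh with conditional probability at most $p$. The expected number of sequences with at least $k$ fresh steps is therefore at most $n^M2^Mp^k$.

Now fix an outcome with $|S|\ge a$, and draw $i_1,\dots,i_M$ independently and uniformly from $S$. Any given vertex is adjacent to a draw with probability at most $\Delta/|S|\le1/\beta$. The expected number of fresh steps is at least
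$$\sum_{s=0}^{M-1}(1-1/\beta)^s\ge\beta(1-\delta/4)\ge(1+\delta/2)b.$$
This number is an integer between $0$ and $M$. It is therefore at least $k$ with probability at least $\delta b/(2M)\ge c_\delta$, where $c_\delta=\delta/(8\log(4/\delta))$. So the outcome has at least $c_\delta(\delta n)^M$ such sequences.

Comparing the two counts gives $\Pr(|S|\ge a)\le c_\delta^{-1}(2/\delta)^Mp^k$. Since $M\le4k\log(4/\delta)$, this proves the lemma. ∎

Theorem 1 has the following consequence, independent of any sampling algorithm.

**Corollary 1.** *Let $\mathcal M(n,d)$ be the largest number of strict local maxima, under single flips, of a quadratic function on $\{\pm1\}^n$ with at most $nd/2$ cross terms.*

1. *If $d\to\infty$ and $d=o(n)$, then $\mathcal M(n,d)=2^nd^{-(1/2+o(1))n/d}$.*
2. *For fixed $\rho\in(0,1]$, we have $\mathcal M(n,\rho n)=\Theta\big(2^nn^{-\lceil1/\rho\rceil/2}\big)$.*

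*Proof.* At a strict local maximum, every $x_i$ equals the sign of its local field. Apply Theorem 1 with $m_i=0$ and $\eta=1-\gamma$. For part 1, take $\gamma$ arbitrarily close to $1$. For part 2, choose $\gamma<1$ with $\lceil\gamma^2/\rho\rceil=\lceil1/\rho\rceil$.

For the lower bounds we use the example in [8]. Split the coordinates into $\lceil n/d\rceil$ blocks of size at most $\lceil d\rceil$. A block of size $b$ with $s$ positive coordinates contributes $-(s-\lfloor b/2\rfloor)^2$. A fraction $\Omega(b^{-1/2})$ of its configurations are strict local maxima. ∎

## 3 Limits on Training Boltzmann Machines Using IRS

We use units with values $\pm1$. A machine with $n$ visible units $v$ and finitely many hidden units $h$ has a normalized Gibbs distribution
$$P(v,h)\propto\exp\Big(\sum_{i<j}J_{ij}v_iv_j+\sum_i\theta_i(h)v_i+\phi(h)\Big),$$
where $J$ is symmetric with zero diagonal. In a Boltzmann machine $\theta_i$ is affine and $\phi$ is quadratic, but our lower bounds allow arbitrary real functions. A *lateral edge* is a pair with $J_{ij}\ne0$. The local field $\ell_i=\theta_i(h)+\sum_jJ_{ij}v_j$ satisfies $\mathbb E_P[v_i\mid v_{-i},h]=\tanh\ell_i$. The gain of the machine is
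$$\Gamma=\frac1n\sum_i\Big(\mathbb E_P\big|\mathbb E_P[v_i\mid v_{-i}]\big|-\big|\mathbb E_Pv_i\big|\Big)\in[0,1].$$
It depends only on the visible marginal.

Call $Q$ *factorized* if $Q(v,h)=Q_h(h)\prod_iQ_i(v_i)$, where $Q_h$ is arbitrary. This includes the mean-field distribution and the product distribution minimizing any $\alpha$-divergence. IRS accepts a proposal from $Q$ with probability $\min\{1,P/(\kappa Q)\}$. We call $(Q,\kappa)$ *$\epsilon$-accurate* if
$$\sum_{v,h}\big(P(v,h)-\kappa Q(v,h)\big)_+\le\epsilon.$$
This is the hypothesis of [1, Theorem 1], with our $\kappa$ equal to their $\kappa_AZ_Q/Z$. It implies that
$$P(A)\le\epsilon+\kappa Q(A)\quad\text{for every event }A.\tag{2}$$

The sampler uses at least $\kappa$ proposals per accepted sample on average. Moreover, $\kappa=(2D_2(P\|Q)+1)/\epsilon$ is always $\epsilon$-accurate, where $2D_2(P\|Q)+1=\sum P^2/Q$ [1, Lemma 1]. Our results therefore also bound the $\alpha=2$ divergence from below.

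### 3.1 Block machines

Our first examples are finite-temperature versions of the one in Corollary 1.

**Lemma 2.** *Let $b\ge2$ be even, $kb\le n$ and $\beta>0$. Take $k$ disjoint blocks of $b$ visible units. Set $J_{ij}=-\beta/2$ within each block, with no other couplings, biases or hidden units. Then*
$$\Gamma\ge\frac{kb}n\Big(1-\frac4{e^\beta-1}\Big),$$
*and the uniform distribution is $0$-accurate with $\kappa=(2b)^{k/2}$.*

*Proof.* We have $P\propto\exp(-\beta\sum_Bs_B^2)$, where $s_B=\frac12\sum_{i\in B}v_i$ is an integer. The central binomial coefficient is the largest, so $P(s_B\ne0)\le\sum_{s\ne0}e^{-\beta s^2}\le2/(e^\beta-1)$. When $s_B=0$, each unit of $B$ equals minus the sum of the others. All means vanish by symmetry, and the bound on $\Gamma$ follows. The ratio of $P$ to the uniform distribution is at most $\big(2^b/\binom b{b/2}\big)^k\le(2b)^{k/2}$. ∎

### 3.2 Scaling with the number of edges

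**Theorem 2.** *Let $\gamma,\eta\in(0,1]$, $1\le d\le n$ and $k=\lceil\gamma^2n/d\rceil$.*

1. *Suppose that a machine has at most $nd/2$ lateral edges and gain $\Gamma\ge\gamma+\eta+2\epsilon$. If $Q$ is factorized and $(Q,\kappa)$ is $\epsilon$-accurate, then $\kappa\ge(c\sqrt d)^k$, where $c>0$ depends only on $\gamma$ and $\eta$.*
2. *There is a machine with at most $nd/2$ edges in all and gain $\Gamma\ge\gamma-5/d$, for which the uniform distribution is $0$-accurate with $\kappa=(2d/\gamma)^{k/2}$.*

The proof is in the appendix. To see what the theorem determines, fix $\gamma<1$, let $\epsilon\to0$, and ask for the least $\kappa$ among machines of gain at least $\gamma$. Apply the two parts with parameters slightly below and slightly above $\gamma$. If $d\to\infty$ and $d=o(n)$, the answer is
$$\log\kappa=\Big(\frac{\gamma^2}2+o(1)\Big)\frac nd\log d.$$
If $d=\rho n$ for fixed $\rho$, and $\gamma^2/\rho$ is not an integer, the answer is $\kappa=\Theta(n^{\lceil\gamma^2/\rho\rceil/2})$. The exponent thus falls in steps of $1/2$ as the lateral graph becomes denser.

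Extra edges also make each proposal more expensive. This puts a floor under the complexity expressions of [1].

**Corollary 2.** *Consider machines with $\Gamma-2\epsilon=\Omega(1)$ and factorized $\epsilon$-accurate samplers. Then $\kappa\mathcal E=\Omega(n^{5/2})$ and $\sqrt\kappa\,\mathcal E=\Omega(n^{9/4})$. Both orders are attained with $\epsilon=0$ and $\Gamma\to1$.*

*Proof.* Fix $\gamma=\eta>0$ with $2\gamma\le\Gamma-2\epsilon$. Theorem 2 with $d=n$ gives $\kappa=\Omega(\sqrt n)$, which suffices if there are more than $\gamma^2n^2/18$ lateral edges. Otherwise take $d=\gamma^2n/9$ to get $\kappa=\Omega(n^{9/2})$, and note that positive gain requires $\mathcal E\ge1$. A single block in Lemma 2 attains both orders. ∎

### 3.3 Scaling with the regularization

Weight decay limits the size of the couplings but not their number. A bound of the same form holds in that setting.

**Theorem 3.** *Suppose that $\sum_{i,j}J_{ij}^2\le n\nu$ with $\nu>0$, and that $\Gamma\ge2\epsilon$. If $Q$ is factorized and $(Q,\kappa)$ is $\epsilon$-accurate, then*
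$$\log\frac\kappa{1-\epsilon}\ge\frac{(\Gamma-2\epsilon)^4}{1024}\cdot\frac n\nu\log\Big(1+\frac\nu2\Big).$$
*Conversely, if $\nu/4$ is an even divisor of $n$, some machine with $\sum_{i,j}J_{ij}^2\le n\nu$ and $\Gamma\ge0.9$ has a $0$-accurate uniform sampler with $\log\kappa=(2n/\nu)\log(\nu/2)$.*

The lower bound is proved in the appendix. The converse is Lemma 2 with $\beta=4$, $b=\nu/4$ and $k=n/b$. Letting $\nu\to0$ gives $\kappa\ge(1-\epsilon)\exp\big((\Gamma-2\epsilon)^4n/2048\big)$ for deep Boltzmann machines of every depth and width.

The training objective in [1] is the average log-likelihood minus $\lambda\|w\|^2/2$, where $w$ lists the edge weights for units with values $0$ and $1$.

**Corollary 3.** *Let $\lambda>0$, and consider any graph and any training set. Suppose that a machine has $\Gamma\ge2\epsilon$ and an objective value at least that of the machine with all parameters zero. Then every factorized $\epsilon$-accurate sampler satisfies*
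$$\log\frac\kappa{1-\epsilon}\ge\frac{(\Gamma-2\epsilon)^4}{256}\,\lambda n\log\Big(1+\frac1{8\lambda}\Big).$$

*Proof.* The zero machine has objective $-n\log2$, and log-likelihoods are nonpositive. Hence $\|w\|^2\le2n\log2/\lambda$. Since $J_{ij}=w_{ij}/4$, we have $\sum_{i,j}J_{ij}^2\le\|w\|^2/8\le n/(4\lambda)$. Apply Theorem 3 with $\nu=1/(4\lambda)$. ∎

If $\Gamma-2\epsilon$ is bounded away from zero, polynomial cost therefore requires $\lambda=O(1/n)$. At fixed $\lambda$, a subexponential threshold is possible only when $\Gamma\le2\epsilon+o(1)$.

### 3.4 Hedged and structured instrumental distributions

Theorems 2 and 3 do not extend to mixtures without a condition on the data. A machine with one hidden unit strongly tied to all visible units has gain near $1$, and it is itself a mixture of two product distributions.

However, the obstruction can persist for mixtures even on data that are close to a product distribution in the rejection sense. The *parity distribution* is uniform on $\{v:\prod_iv_i=1\}$, so it is at most twice the uniform distribution. Call $Q$ a *$K$-mixture* if $Q(v,h)=\sum_{a=1}^Kp_aQ^a_v(v)Q^a_h(h)$, where the $p_a$ are probabilities and the distributions $Q_v^a$ and $Q_h^a$ are arbitrary. The hedges proposed in [1] are $2$-mixtures.

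**Theorem 4.** *Let $\epsilon\in(0,1)$ and $1\le d\le n$.*

1. *For each $\gamma\in(0,1)$ there are $\delta,c>0$, depending only on $\gamma$ and $\epsilon$, with the following property. Suppose that a machine has at most $nd/2$ lateral edges and a visible marginal within total variation distance $\delta$ of parity. If $Q$ is a $K$-mixture and $(Q,\kappa)$ is $\epsilon$-accurate, then $K\kappa\ge(c\sqrt d)^{\lceil\gamma^2n/d\rceil}$.*
2. *For each $\delta>0$ there is a Boltzmann machine within distance $\delta$ of parity, with at most $nd/2$ lateral edges and $O(nd)$ edges in all, for which a product distribution is $\epsilon$-accurate with $\kappa=16\epsilon^{-2}(93\sqrt d)^{\lceil n/d\rceil}$.*

The proof is in the appendix. For this target, the lower bound allows a mixture of $K$ components to save only a factor of $K$, and it holds for every fixed $\epsilon<1$.

## 4 Outlook

Among predictive machines, those cheapest for factorized IRS have many strong couplings between visible units. The ability of IRS to train full Boltzmann machines is therefore essential to its efficiency, and strong regularization excludes the machines on which it is cheapest.

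Our bounds concern accurate sampling of the joint model distribution. They do not exclude useful gradients from an inaccurate sampler. Beyond the mixtures of Theorem 4, they also do not cover proposals in which hidden units depend on visible ones, such as those obtained by summing out the hidden layer of a restricted machine. Such proposals are a natural place to look for improvements. The sharp dependence on $\Gamma$ in Theorem 3 remains open.

## Appendix A: Proofs

In A.1 and A.2 we write $k=\lceil\gamma^2n/d\rceil$. Since $1\le k\le2n/d$, constant factors can be absorbed into $C^k$. Also, for every $c>0$ there is a $C$ such that
$$e^{-cn}\le(e^{-cd/2})^k\le(C/\sqrt d)^k.\tag{3}$$

### A.1 Proof of Theorem 1

Set $\delta=\eta/5$ and $b=\gamma^2n/d$.

*Reducing the degree.* Repeatedly delete a vertex of maximum degree. For some integer $r\in[0,\gamma n]$, the maximum degree after $r$ deletions is at most $\Delta:=(\gamma n-r)/b$. Otherwise the number of deleted edges would exceed
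$$\sum_{r=0}^{\lfloor\gamma n\rfloor}\frac{\gamma n-r}b\ge\frac{(\gamma n)^2}{2b}=\frac{nd}2.$$
Fix such an $r$, and note that $\Delta\le d/\gamma$. Let $U$ consist of the remaining vertices with $1-m_i^2\ge\delta$.

Since $\mathbb E|x_i-m_i|=1-m_i^2$, the sum $\sum_{i\notin U}|x_i-m_i|$ has mean at most $r+\delta n$. By Hoeffding's inequality it exceeds $r+2\delta n$ with probability at most $e^{-\delta^2n/2}$, which is acceptable by (3).

Condition on the coordinates outside $U$. This leaves a guessing rule on $U$. With $a=\gamma n-r+\delta n$, it suffices to bound the probability of
$$\mathcal F=\Big\{x:\sum_{i\in U}(x_i-m_i)g_i(x)\ge a+2\delta n\Big\}.$$
We have $a\ge\max\{\delta n,(1+\delta)b\Delta\}$. Lemma 1 therefore gives a constant $C_1=C_1(\gamma,\eta)$ such that every $t$-sample $T\subseteq U$ satisfies
$$\Pr\big(|S(x,T)|\ge a\big)\le(C_1t\sqrt d)^k.\tag{4}$$

*High and low rates.* Call $t$ *high* for $x$ if $\mathbb E\big[|S(x,T)|\bigm|x\big]\ge a+\delta n$, and *low* otherwise. Since $|S|\le n$,
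$$\Pr\big(|S(x,T)|\ge a\bigm|x\big)\ge\delta\quad\text{if }t\text{ is high for }x.\tag{5}$$

To make use of a low rate, define $f_i=g_i(x)$ for $i\notin S(x,T)$ and $f_i=-m_i$ for $i\in S(x,T)$. The identity $|x_i-m_i|=1-m_i^2-m_i(x_i-m_i)$ gives
$$(x_i-m_i)f_i\ge(x_i-m_i)g_i(x)-\mathbf 1\{i\in S(x,T)\}.\tag{6}$$
Set
$$W=\exp\Big(\delta\sum_{i\in T}(x_i-m_i)f_i-\frac{\delta^2|T|}2\Big).$$
Each $f_i$ lies in $[-1,1]$ and is determined by $T$ and $x_{U\setminus T}$. Hoeffding's lemma thus gives
$$\mathbb E[W\mid T,x_{U\setminus T}]\le1.\tag{7}$$
Given $x$, the value $f_i$ depends only on $T\cap N(i)$, so it is independent of the event $i\in T$. If $x\in\mathcal F$ and $t$ is low, (6) shows that $\sum_{i\in T}(x_i-m_i)f_i$ has conditional mean at least $\delta tn$. By Jensen's inequality,
$$\mathbb E[W\mid x]\ge e^{\delta^2tn/2}\quad\text{if }x\in\mathcal F\text{ and }t\text{ is low for }x.\tag{8}$$

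*Combining two rates.* Consider the rates $1,\frac12,\frac14,\dots,t_0$, where $1/(2d)<t_0\le1/d$. Every $x\in\mathcal F$ falls under at least one of three cases.

(i) *The rate $t_0$ is high.* By (4) and (5), this has probability at most $\delta^{-1}(C_1/\sqrt d)^k$.

(ii) *The rate $1$ is low.* By (7) and (8), the set of such $x\in\mathcal F$ has probability at most $e^{-\delta^2n/2}$.

(iii) *Some listed rate $t\le1/2$ is low while $2t$ is high.* Let $\mathcal F_t$ be the set of such $x\in\mathcal F$. Take a $t$-sample $T$ and an independent $2t$-sample $T'$. Define $W$ from $T$, and let $B$ be the event $|S(x,T\cup T')|\ge a$.

The event $B$ is determined by $T$, $T'$ and $x_{U\setminus T}$, and $T\cup T'$ is a sample of rate at most $3t$. So (7) and (4) give
$$\mathbb E[W\mathbf 1_B]\le\Pr(B)\le(3C_1t\sqrt d)^k.$$
On the other hand, $S(x,T')\subseteq S(x,T\cup T')$, and $T'$ is independent of $W$ given $x$. By (5) and (8), we have $\mathbb E[W\mathbf 1_B\mid x]\ge\delta e^{\delta^2tn/2}$ on $\mathcal F_t$. Using $n\ge kd/2$, we conclude that
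$$\Pr(\mathcal F_t)\le\delta^{-1}\Big(\frac{3C_1}{\sqrt d}\Big)^k\big(td\,e^{-\delta^2td/4}\big)^k.$$

The numbers $td$ form a geometric progression of ratio $2$, so $\sum_t td\,e^{-\delta^2td/4}$ is bounded in terms of $\delta$ alone. A sum of $k$th powers of nonnegative numbers is at most the $k$th power of their sum. Adding the three cases and applying (3) proves the theorem. ∎

### A.2 Proof of Theorem 2

Let $m_i=\mathbb E_Qv_i$, $s_i=\operatorname{sgn}m_i$ and $g_i=\operatorname{sgn}\ell_i$. Define
$$X=\frac1n\sum_iv_i(g_i-s_i)\le2.$$
Jensen's inequality gives $\mathbb E_Pv_ig_i=\mathbb E_P|\tanh\ell_i|\ge\mathbb E_P|\mathbb E_P[v_i\mid v_{-i}]|$. Also $\mathbb E_Pv_is_i\le|\mathbb E_Pv_i|$ and $m_i(g_i-s_i)\le0$. Hence
$$\mathbb E_PX\ge\Gamma\qquad\text{and}\qquad X\le\frac1n\sum_i(v_i-m_i)(g_i-s_i).\tag{9}$$

Let $A=\{X\ge\gamma+\eta/2\}$. Then $\Gamma\le\gamma+\eta/2+2P(A)$, so $P(A)\ge\epsilon+\eta/4$. By (2), $\kappa Q(A)\ge\eta/4$.

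On $A$, either $\sum_i(v_i-m_i)g_i\ge(\gamma+\eta/4)n$ or $-\sum_i(v_i-m_i)s_i\ge\eta n/4$. For each fixed $h$, the $g_i$ form a guessing rule on the lateral graph, and under $Q$ the $v_i$ are independent with means $m_i$. Theorem 1 bounds the probability of the first event. Hoeffding's inequality bounds that of the second by $e^{-\eta^2n/32}$. By (3), $Q(A)\le(C/\sqrt d)^k$, which proves part 1.

For part 2, let $b=2\lfloor\gamma n/(2k)\rfloor$. Then
$$b\le\frac d\gamma,\qquad\frac{kb^2}2\le\frac{\gamma^2n^2}{2k}\le\frac{nd}2,\qquad\gamma n\ge kb\ge\gamma n-2k\ge\Big(\gamma-\frac4d\Big)n.$$
If $b=0$, the machine with all parameters zero works. Otherwise apply Lemma 2 with $e^\beta=4d+1$. ∎

### A.3 Proof of Theorem 3

We express relative entropy as an integral over erasure rates, as in the area theorem of coding theory [11]. We then show that predictions degrade slowly under erasure.

*The clipped distribution.* Let $\epsilon'\le\epsilon$ be the clipped mass, and let $\mu=\min\{P,\kappa Q\}/(1-\epsilon')$. Then
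$$\mathrm{KL}(\mu\|Q)\le\log\frac\kappa{1-\epsilon}.\tag{10}$$
From now on $(v,h)$ is drawn from $\mu$. With $m_i=\mathbb E_Qv_i$, put
$$e_i=\mathbb E[v_i\mid v_{-i},h]-m_i,\qquad a_i=\mathbb Ee_i^2.$$
The measure $P-(1-\epsilon')\mu$ is nonnegative and has mass $\epsilon'$. Since $g_i-s_i$ does not depend on $v_i$, (9) gives $\Gamma\le2\epsilon+\frac2n\sum_i\mathbb E|e_i|$. By Cauchy–Schwarz,
$$\sum_ia_i\ge n(\Gamma-2\epsilon)^2/4.\tag{11}$$

If $|m_i|=1$, then $a_i=0$. Otherwise set $y_i=\ell_i-\operatorname{artanh}m_i$. We have $\mu\propto Q\min\{P/Q,\kappa\}$, and clipping two positive numbers at $\kappa$ moves their ratio towards $1$. The conditional odds of $v_i$ under $\mu$ therefore lie between those under $Q$ and those under $P$. So $e_i$ lies between $0$ and $\tanh\ell_i-m_i$, and
$$e_iy_i\ge0,\qquad|e_i|\le\min\{|y_i|,2\}.\tag{12}$$

*Prediction under erasure.* For a $t$-sample $T$ of the visible units other than $i$, define
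$$M_i(t)=\mathbb E\Big[\big(\mathbb E[v_i\mid h,T,(v_j)_{j\notin T\cup\{i\}}]-m_i\big)^2\Big].$$
Let $\nu_i=\sum_jJ_{ij}^2$. We claim that
$$M_i(t)\ge\frac{a_i^2}{32(1+t\nu_i)}\qquad\text{for }0\le t\le\tfrac12.\tag{13}$$

We may assume $|m_i|<1$. Take independent variables $\zeta_j$, independent of $(v,h)$, that equal $+1$ and $-1$ with probability $t$ each and $0$ otherwise. Realize $T$ as $\{j\ne i:\zeta_j=-1\}$, and put $\xi=\sum_j\zeta_jJ_{ij}v_j$. The coefficient of $v_j$ in $y_i+\xi$ is $(1+\zeta_j)J_{ij}$, so this sum involves neither $v_i$ nor any erased unit. The conditional law of $\xi$ is the same for every $(v,h)$. It is symmetric and has variance $2t\nu_i$.

Set $R=2+2\sqrt{t\nu_i}$, and let $\psi$ be $(y_i+\xi)/R$ clipped to $[-1,1]$. Then $\mathbb E[\psi\mid v,h]=\Psi(y_i)$ for a fixed odd nondecreasing function $\Psi$. By Chebyshev's inequality, $|\xi|\le2\sqrt{t\nu_i}$ with probability at least $1/2$. Hence $\Psi$ has slope at least $1/(2R)$ on $(-2,2)$. Cauchy–Schwarz and (12) now give
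$$\sqrt{M_i(t)}\ge\mathbb E[(v_i-m_i)\psi]=\mathbb E[e_i\Psi(y_i)]\ge\frac{a_i}{2R}.$$
Since $R^2\le8(1+t\nu_i)$, this proves (13).

*Integrating.* Apply the chain rule to $\mathrm{KL}(\mu\|Q)$. Reveal $h$ first, and then the visible units in decreasing order of independent uniform clocks. Given that the clock of $i$ equals $t$, the other units still unrevealed form a $t$-sample. By Pinsker's inequality, the divergence between two laws on $\{\pm1\}$ is at least half the squared difference of their means. Using (13) and Cauchy–Schwarz,
$$\mathrm{KL}(\mu\|Q)\ge\frac12\int_0^{1/2}\sum_iM_i(t)\,dt\ge\frac{(\sum_ia_i)^2}{64n}\int_0^{1/2}\frac{dt}{1+t\nu}.$$
The last integral equals $\nu^{-1}\log(1+\nu/2)$. Combining this with (10) and (11) proves the lower bound. ∎

### A.4 Proof of Theorem 4

*Part 1.* Let $\eta=(1-\gamma)/2$, $\delta=\eta(1-\epsilon)/10$ and $g_i=\operatorname{sgn}\ell_i$. Under $P$, the guess $\prod_{j\ne i}v_j$ equals $v_i$ with probability at least $1-\delta$. The guess $g_i$ is optimal given $(v_{-i},h)$, so $\mathbb E_Pv_ig_i\ge1-2\delta$. By Markov's inequality, the event $A=\{\sum_iv_ig_i\ge(1-\eta)n\}$ has $P(A)\ge1-2\delta/\eta$.

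Let $B$ be the set of $v$ with $\sum_ap_aQ_v^a(v)\le2^{-n}/\delta$. Its complement has at most $\delta2^n$ points, and so has $P$-probability at most $3\delta$. Therefore
$$P(A\cap B)-\epsilon\ge1-5\delta/\eta-\epsilon=(1-\epsilon)/2.$$
For $v\in B$ we have $Q(v,h)\le\delta^{-1}2^{-n}\sum_aQ_h^a(h)$. Since $1-\eta=\gamma+\eta$, Theorem 1 applied to uniform $v$ and each fixed $h$ gives
$$Q(A\cap B)\le K\delta^{-1}(C/\sqrt d)^{\lceil\gamma^2n/d\rceil}.$$
The claim follows from (2).

*Part 2.* We use units with values $0$ and $1$, so that parity means an even number of ones. Let $k=\lceil n/d\rceil$. Split the visible units into nonempty blocks $B_1,\dots,B_k$ of sizes $b_j\le\lceil d\rceil\le2d$. Introduce hidden units $u_{j,0},\dots,u_{j,b_j}$ and $z_j$ for each block, and hidden units $y_1,\dots,y_{k-1}$. Set $y_0=y_k=0$. For each $j$ consider the equations
$$\sum_su_{j,s}=1,\qquad\sum_ss\,u_{j,s}=\sum_{i\in B_j}v_i,\qquad y_{j-1}+\sum_{s\text{ odd}}u_{j,s}=y_j+2z_j.$$
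The units $u$ record the block sums, and the units $y$ record their running parity. The system has exactly one solution for each even $v$ and none for odd $v$.

Let the energy be $\beta$ times the sum of the squared residuals. This is a Boltzmann machine with lateral degrees less than $d$ and with $O(kd^2)=O(nd)$ edges. As $\beta\to\infty$, its distribution tends to the uniform distribution $P_\infty$ on the $2^{n-1}$ solutions.

Put $q_{j,s}=2^{-b_j}\binom{b_j}s$. Let $Q$ be the product distribution in which $v$, $y$ and $z$ are uniform and $u_{j,s}=1$ with probability $q_{j,s}/(1+q_{j,s})$. Since $\prod_s(1+q_{j,s})\le e$, a solution with block sums $s_j$ satisfies
$$\frac{P_\infty}Q\le(4e)^kY,\qquad\text{where }Y=\prod_jq_{j,s_j}^{-1}.$$
Cauchy–Schwarz with the weights $1+4(s-b_j/2)^2/b_j$, whose mean under $q_j$ is $2$, gives
$$\Big(\sum_s\sqrt{q_{j,s}}\Big)^2\le2\Big(1+\frac\pi2\sqrt{b_j}\Big)\le6\sqrt{2d}.$$
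The parity distribution is at most twice the uniform one, so $\mathbb E_{P_\infty}\sqrt Y\le2(6\sqrt{2d})^{k/2}$. By Markov's inequality, $Y$ exceeds $16\epsilon^{-2}(6\sqrt{2d})^k$ with probability at most $\epsilon/2$. As $24e\sqrt2<93$, the stated $\kappa$ is $(\epsilon/2)$-accurate for $P_\infty$. Finally, choose $\beta$ so large that the machine is within total variation distance $\min\{\delta,\epsilon/2\}$ of $P_\infty$. ∎

## References

[1] N. Wiebe, A. Kapoor, C. Granade and K. M. Svore. Quantum inspired training for Boltzmann machines. arXiv:1507.02642, 2015.

[2] N. Wiebe, A. Kapoor and K. M. Svore. Quantum deep learning. arXiv:1412.3489, 2014.

[3] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability* 28, 2018.

[4] A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. *COLT*, 2023.

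[5] P. M. Long and R. A. Servedio. Restricted Boltzmann machines are hard to approximately evaluate or simulate. *ICML*, 2010.

[6] F. Koehler, H. Lee and A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. arXiv:2202.08907, 2022.

[7] H. Spink. Local maxima of quadratic Boolean functions. arXiv:1310.1570, 2013.

[8] M. B. Hastings. Local maxima and improved exact algorithm for MAX-2-SAT. arXiv:1610.07100, 2016.

[9] R. Paturi, P. Pudlák and F. Zane. Satisfiability coding lemma. *FOCS*, 1997.

[10] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[11] A. Ashikhmin, G. Kramer and S. ten Brink. Extrinsic information transfer functions: model and erasure channel properties. *IEEE Transactions on Information Theory* 50, 2004.
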